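# Controllability Energies of Fully Actuated Nonlinear Systems with a Prescribed Invariant Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the invariant measure $\mu=e^{-V}dx$ of a stochastically forced system reveals about the controllability energy $L_c$ of the control system $\dot x=f(x)+Bu$. The dimension is $n\ge2$, the matrix $B$ is constant and invertible, $V$ is smooth, and $\mu$ has finite Fisher information. Among smooth proper functions whose only critical point is a nondegenerate minimum at the origin, we characterize the energies compatible with $\mu$ and their limits.

If $B^\top\nabla^2V\,B$ has eigenvalues at least $\lambda>0$ and trace at most $\kappa\lambda$, we show that
$$\int L_c\,d\mu\le \tfrac n2+\bigl(\log 2-\tfrac12\bigr)(\kappa-n)$$
for every compatible drift that is locally Lipschitz, $\mu$-integrable and zero at the origin. For every $n\ge2$ and $\kappa\ge n$, a smooth stable system with a Gaussian invariant measure comes within $1$ of this bound.

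Finally, when $V$ itself has the single-minimum form above, we find the exact minimax risk for estimating the minimum energy feedback $B^\top\nabla L_c$ from $\mu$. The unique best estimator is half of the one suggested by linear theory.

## 1 Introduction

It is usually much easier to drive a system with noise and record the states it visits than to solve a Hamilton–Jacobi equation. For a stable, controllable linear system nothing is lost by doing so, because the invariant density is proportional to $e^{-L_c}$. Newman and Krishnaprasad [14] used this relation to approximate the energy of certain nonlinear systems.

Bouvrie and Hamzi [3] proposed extending it to a broad class of systems by working in a reproducing kernel Hilbert space. They estimate $L_c$ from independent samples of the invariant measure, and exponentiate to estimate the density. Their consistency theorem concerns convergence to an infinite-data limit. They leave open how far that limit is from the true energy.

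In this paper we address that question for all estimators at once. Whatever the kernel, the infinite-data limit depends on the system only through $\mu$. We therefore fix $\mu$ and an invertible input matrix, let the drift vary, and ask which energies occur.

Section 3 answers this for smooth proper energies with a single nondegenerate critical point. The only constraint is one scalar equation on each level set, and under limits it relaxes to an inequality. In particular, systems with the same centered Gaussian invariant measure can have energies arbitrarily close to zero on any given ball.

The energy cannot be arbitrarily large, however. Our main result, in Section 4, bounds the mean and the exponential moments of $L_c$ when $V$ is uniformly convex with bounded Hessian. The bound does not involve the drift. It is a sum of two terms: the value for a linear system, and the most that nonlinearity can add. We construct systems showing that neither coefficient can be lowered.

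Section 5 draws the consequences for estimation when $V$ has a single nondegenerate critical point, at the origin, and tends to infinity. In the worst case, the feedback suggested by linear theory is exactly as inaccurate as the zero feedback. Halving it divides the mean square error by four, and no further improvement is possible.

## 2 Energies and Invariant Measures: Background

Throughout, $n\ge2$. Except in Section 5.1, $B$ is an invertible $n\times n$ matrix. Our statements are unaffected by a linear change of state coordinates, so *in proofs we take $B=I$ unless we say otherwise*. We write $\chi_j(x)=\chi(x/j)$, where $\chi\in C_c^\infty(\mathbb R^n)$ takes values in $[0,1]$ and equals $1$ near the origin.

### 2.1 Control Systems

Let $f$ be locally Lipschitz with $f(0)=0$. The controllability energy of $\dot x=f(x)+Bu$ is
$$L_c(x_0)=\inf\Bigl\{\tfrac12\int_{-\infty}^0|u|^2dt:\ x(-\infty)=0,\ x(0)=x_0\Bigr\}.$$
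In large deviation theory it is called the quasipotential [6]. For a function $U$, put $H_U=f\cdot\nabla U+\frac12|B^\top\nabla U|^2$.

**Definition 2.1.** A *well* is a smooth function $U:\mathbb R^n\to[0,\infty)$ that tends to infinity at infinity and whose only critical point is a nondegenerate minimum $U(0)=0$.

The following facts are classical [6, 15]. We include a proof of the version we need.

**Lemma 2.1.**

(i) *$L_c$ is finite and locally Lipschitz, $L_c(0)=0$, and $H_{L_c}\le0$ almost everywhere.*

(ii) *A well $U$ equals $L_c$ if and only if $H_U=0$. In that case $u=B^\top\nabla U$ is the minimum energy feedback, and the origin is globally asymptotically stable for $f$, with Hurwitz linearization.*

*Proof.* For (i), resting at the origin costs nothing. Following a segment at unit speed costs at most $\frac12\sup(1+|f|)^2$ times its length. This gives finiteness and the local Lipschitz bound. Following a short segment with velocity $v$ gives $v\cdot\nabla L_c\le\frac12|v-f|^2$ at points of differentiability. Take $v=f+\nabla L_c$.

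For (ii), along any controlled trajectory,
$$\tfrac{d}{dt}U=H_U+\tfrac12|u|^2-\tfrac12|u-B^\top\nabla U|^2.\tag{1}$$
Hence every $C^1$ function with $U(0)=0$ and $H_U\le0$ satisfies $U\le L_c$.

Let $U$ be a well with $H_U=0$. The feedback $u=\nabla U$ gives $\dot U=\frac12|\nabla U|^2$. Its trajectory through $x_0$ therefore tends to $0$ in backward time and costs $U(x_0)$, so $U=L_c$. With $u=0$ we have $\dot U=-\frac12|\nabla U|^2$, which gives global asymptotic and local exponential stability.

Conversely, let $U=L_c$, so that $H_U\le0$. If $H_U(x_0)<0$, then $x_0\ne0$, and adding a small positive bump near $x_0$ preserves $H_U\le0$. The resulting function exceeds $L_c$ at $x_0$, a contradiction. ∎

### 2.2 Stochastically Forced Systems

Replacing the input by white noise gives $dX_t=f(X_t)dt+B\,dW_t$. We fix a probability measure $\mu$ with density $\rho=e^{-V}$, where $V$ is smooth and the Fisher information is finite:
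$$J=\int|B^\top\nabla V|^2d\mu<\infty.$$
We call $\mu$ invariant if $\rho$ solves the steady-state Fokker–Planck equation
$$\operatorname{div}(\rho f)=\tfrac12\operatorname{div}(BB^\top\nabla\rho)\tag{2}$$
in the sense of distributions. If the diffusion does not explode, it is then ergodic with invariant law $\mu$ [1]. We will check non-explosion for our Gaussian examples.

**Definition 2.2.** The class $\mathcal S(\mu,B)$ consists of the locally Lipschitz drifts $f$ with $f(0)=0$ that satisfy (2), and for which either $\int|f|\,d\mu<\infty$ or $L_c$ tends to infinity at infinity.

We assume neither stability of $f$ nor smoothness of $L_c$.

### 2.3 A Dimensional Logarithmic Sobolev Inequality

The next inequality is due to Bolley, Gentil and Guillin [2]. We recall a proof by the transport method of Cordero-Erausquin [5].

**Lemma 2.2.** *Suppose $\nabla^2V\succeq\lambda I$ with $\lambda>0$. Let $\phi$ be bounded and locally Lipschitz with $\nabla\phi\in L^2(\mu)$, and suppose that $\nu=e^\phi\mu$ is a probability measure. Then for every $s>0$,*
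$$\int\phi\,d\nu\le n(s-1-\log s)+\frac1{2\lambda}\int|(1-s)\nabla V+s\nabla\phi|^2d\nu .$$

*Proof.* By the theorems of Brenier [4] and McCann [12], the gradient $T$ of a convex function pushes $\nu$ to $\mu$, and its almost everywhere derivative satisfies $e^{\phi-V}=e^{-V\circ T}\det DT$. The convex function is finite everywhere because $\nu$ has full support.

Uniform convexity and the bound $\log t\le st-1-\log s$ give
$$\phi=V-V\circ T+\log\det DT\le\nabla V\cdot(x-T)-\tfrac\lambda2|x-T|^2+s\operatorname{tr}DT-n-n\log s .$$
The nonnegative function $\operatorname{tr}DT$ is at most the distributional divergence of $T$. Since $x$, $T$ and $\nabla(V-\phi)$ lie in $L^2(\nu)$, integration by parts with the cutoffs $\chi_j$ yields
$$\int(\operatorname{tr}DT-n)\,d\nu\le\int(T-x)\cdot\nabla(V-\phi)\,d\nu .$$
With $p=(1-s)\nabla V+s\nabla\phi$, we obtain
$$\int\phi\,d\nu\le n(s-1-\log s)+\int\bigl[p\cdot(x-T)-\tfrac\lambda2|x-T|^2\bigr]d\nu .$$
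The last integrand is at most $|p|^2/(2\lambda)$. ∎

## 3 Energies Compatible with an Invariant Measure

In a steady state there is no net flow of probability across a level set. This principle underlies the integral identity of Huang, Ji, Liu and Yi [8, Theorem 2.1]. On the level sets of $L_c$, the Hamilton–Jacobi equation eliminates the drift from that balance. We show here that, for wells, the resulting condition is also sufficient.

**Definition 3.1.** A locally Lipschitz function $U\ge0$ satisfies the *flux inequality* if, for every continuous $w:[0,\infty)\to[0,\infty)$,
$$\int w(U)\,\bigl|B^\top\nabla(U-\tfrac12V)\bigr|^2d\mu\le\tfrac14\int w(U)\,|B^\top\nabla V|^2d\mu .\tag{3}$$
It satisfies the *flux identity* if equality always holds.

By monotone convergence it suffices to consider compactly supported $w$. Taking $w=1$ shows that $\nabla U\in L^2(\mu)$. For bounded $w$, (3) therefore reads
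$$\int w(U)\,\nabla U\cdot BB^\top\nabla(U-V)\,d\mu\le0.\tag{4}$$

**Theorem 3.1.**

(i) *The energy of every $f\in\mathcal S(\mu,B)$ satisfies the flux inequality.*

(ii) *A well is the energy of some $f\in\mathcal S(\mu,B)$ if and only if it satisfies the flux identity. The drift can be chosen smooth.*

(iii) *A well is a locally uniform limit of energies of drifts in $\mathcal S(\mu,B)$ if and only if it satisfies the flux inequality. These drifts can be chosen smooth, with energies that are wells.*

The proof of (ii) uses the transverse decomposition of the drift from [6]. The proof of (iii) combines rapid oscillations, in the manner of Nash [13], with a relabeling of level sets like the one arising from averaging in [9].

*Proof.* For (i), write $L=L_c$ and $g=f+\frac12\nabla V$. Equation (2) says that $\operatorname{div}(\rho g)=0$. Almost everywhere,
$$|\nabla L-\tfrac12\nabla V|^2=\tfrac14|\nabla V|^2+2H_L-2g\cdot\nabla L .\tag{5}$$
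Let $w$ have compact support and put $F(t)=\int_t^\infty w$. Then
$$\int\chi_j\,w(L)\,g\cdot\nabla L\,d\mu=\int F(L)\,g\cdot\nabla\chi_j\,d\mu\longrightarrow0,$$
because either $g\in L^1(\mu)$ or $F(L)$ has compact support. Multiply (5) by $\chi_jw(L)$, integrate, and use $H_L\le0$ and Fatou's lemma to obtain (3).

For (ii), if $L_c$ is a well then $H_{L_c}=0$, and the same computation gives equality.

To prove the converse, associate to a well $U$ the functions
$$E_U(t)=\int_{\{U<t\}}\operatorname{div}(\rho\nabla U)\,dx=\int_{\{U=t\}}|\nabla U|\,\rho\,dS,\qquad N_U(t)=-\int_{\{U<t\}}\Delta\rho\,dx .$$
For compactly supported $w$, the coarea formula turns the integral in (4) into $\int w\,(E_U-N_U)\,dt$. So the flux inequality is equivalent to $E_U\le N_U$, and the flux identity to $E_U=N_U$.

There is a diffeomorphism $\psi$ of $\mathbb R^n$ with $U(\psi(y))=|y|^2$. Near the origin it is given by the Morse lemma. To extend it, follow a vector field $Y$ with $Y\cdot\nabla U=1$ that is radial in the Morse chart near the origin.

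Assume $E_U=N_U$, and put
$$\sigma=\tfrac12\operatorname{div}(\rho\nabla U)+\tfrac12\Delta\rho,\qquad\tilde\sigma=(\sigma\circ\psi)\,|\det D\psi| .$$
Then $\tilde\sigma$ has integral zero over every centered ball, and hence mean zero over every centered sphere. Choose skew-symmetric matrices $\Omega_Q$, bounded and measurable in $Q\in SO(n)$, with $e^{\Omega_Q}=Q$. Using normalized Haar measure, define
$$\tilde v(y)=-\int_{SO(n)}\int_0^1\tilde\sigma(e^{t\Omega_Q}y)\,\Omega_Qy\;dt\,dQ .\tag{6}$$
This field is smooth, vanishes at the origin, and is tangent to centered spheres. The divergence of the integrand is $\frac d{dt}\tilde\sigma(e^{t\Omega_Q}y)$. Since $SO(n)$ acts transitively on spheres for $n\ge2$,
$$\operatorname{div}\tilde v(y)=\tilde\sigma(y)-\int\tilde\sigma(Qy)\,dQ=\tilde\sigma(y).$$

Define $v$ by $v\circ\psi=D\psi\,\tilde v/|\det D\psi|$. Then $\operatorname{div}v=\sigma$ and $v\cdot\nabla U=0$. The smooth drift
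$$f=-\tfrac12\nabla U+v/\rho\tag{7}$$
satisfies $f(0)=0$, equation (2), and $H_U=0$. By Lemma 2.1 its energy is $U$.

For (iii), suppose first that energies $L_k$ converge locally uniformly to $U$. By (i), their gradients are bounded in $L^2(\mu)$, so they converge weakly to $\nabla U$. For compactly supported $w$, the functions $\sqrt{w(L_k)}$ converge boundedly to $\sqrt{w(U)}$. Inequality (3) passes to the limit, by weak lower semicontinuity on the left and dominated convergence on the right.

Conversely, suppose $E_U\le N_U$. On $\mathbb R^n\setminus\{0\}$ use the coordinates $(U,\omega)$, where $\omega=y/|y|$ and $y=\psi^{-1}(x)$. Write $d\mu=q(U,\omega)\,dU\,d\omega$. Fix a smooth function $a$ supported in $(t_0,t_1)$, with $0<t_0<t_1<\infty$, and set
$$U_k=U+k^{-1}a(U)\sin(k\omega_1).$$
For large $k$ this is a well, since $\partial U_k/\partial U=1+O(1/k)$. For $t\notin(t_0,t_1)$ we have $E_{U_k}(t)=E_U(t)$ and $N_{U_k}(t)=N_U(t)$.

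For $t\in[t_0,t_1]$, the level set $\{U_k=t\}$ is a graph $U=\tau_k(t,\omega)$, with $\tau_k\to t$ and $\partial_t\tau_k\to1$ uniformly. Thus $N_{U_k}\to N_U$ uniformly. Moreover
$$E_{U_k}(t)=\int_{S^{n-1}}\bigl(|\nabla U_k|^2q\bigr)(\tau_k,\omega)\,\partial_t\tau_k\,d\omega,\qquad\nabla U_k=\nabla U+a(U)\cos(k\omega_1)\nabla\omega_1+O(1/k).$$
The Riemann–Lebesgue lemma gives, uniformly on $[t_0,t_1]$,
$$E_{U_k}\to E_U+a^2K,\qquad K(t)=\tfrac12\int_{S^{n-1}}\bigl(|\nabla\omega_1|^2q\bigr)(t,\omega)\,d\omega>0 .$$

Composing a well with an increasing function $\Theta$ multiplies $E$ by $\Theta'$ on each level set and leaves $N$ unchanged. We therefore put
$$L_k=\Theta_k\circ U_k,\qquad\Theta_k(t)=\int_0^tN_{U_k}/E_{U_k} .$$

We check that $L_k$ is a well for large $k$. For smooth $h$, the integral $\int_{|y|^2<t}h\,dy$ equals $t^{n/2}$ times a smooth function of $t\ge0$, since a smooth even function of $r$ is a smooth function of $r^2$. For $E_U$ this smooth factor is positive at $0$, because $\Delta U(0)>0$. Hence $N_U/E_U$ is smooth on $[0,\infty)$, and it is at least $1$. It follows that $\Theta_k'$ is smooth and positive on $[0,\infty)$, and at least $1$ for $t\ge t_1$.

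So $L_k$ is a well satisfying the flux identity, and by (ii) it is the energy of a smooth drift. As $k\to\infty$, it converges locally uniformly to $\Theta\circ U$, where
$$\Theta(t)=\int_0^t\frac{N_U}{E_U+a^2K}.$$
Finally, let $a$ run through a sequence in $C_c^\infty(0,\infty)$ converging pointwise to $\sqrt{(N_U-E_U)/K}$. The integrand tends to $1$ and is dominated by $N_U/E_U$, so $\Theta\circ U\to U$ locally uniformly. A diagonal sequence completes the proof. ∎

## 4 Bounds on the Controllability Energy

We now ask how large the energy can be at states that the forced system typically visits.

### 4.1 Exponential Moments

**Assumption 4.1.** There are constants $\lambda>0$ and $\kappa$ such that, everywhere,
$$B^\top\nabla^2V\,B\succeq\lambda I,\qquad\operatorname{tr}(B^\top\nabla^2V\,B)\le\kappa\lambda .$$

Necessarily $\kappa\ge n$. A Gaussian measure with covariance $\Sigma$ satisfies the assumption with
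$$\kappa=\frac{\operatorname{tr}(B^\top\Sigma^{-1}B)}{\lambda_{\min}(B^\top\Sigma^{-1}B)} .\tag{8}$$

We measure the size of an energy by
$$M_\theta(L)=\frac1\theta\log\int e^{\theta L}d\mu\quad(\theta\neq0),\qquad M_0(L)=\int L\,d\mu .$$
Each $M_\theta$ is nondecreasing in $L$. For $\theta<1$, put $s=(1-\theta)^{-1/2}$ and
$$\alpha(\theta)=-\frac{\log(1-\theta)}{2\theta},\qquad\beta(\theta)=\log(1+s)-\frac s{1+s} .$$
Thus $\alpha(0)=\frac12$, by continuity, and $\beta(0)=\log2-\frac12$.

**Theorem 4.1.**

(i) *Under Assumption 4.1, every $f\in\mathcal S(\mu,B)$ satisfies*
$$M_\theta(L_c)\le n\,\alpha(\theta)+(\kappa-n)\,\beta(\theta)\qquad\text{for all }\theta<1.\tag{9}$$

(ii) *Let $B$ be invertible, $\Sigma$ positive definite, and $\kappa$ as in (8). There are two smooth, globally asymptotically stable systems with input matrix $B$, each with a Gaussian invariant measure of covariance $\Sigma$, such that for all $\theta<1$ the first has $M_\theta(L_c)=n\alpha(\theta)$ and the second has $M_\theta(L_c)\ge(\kappa-n)\beta(\theta)$.*

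(iii) *For every $n\ge2$ and $\kappa\ge n$, there are a matrix $B$ and a Gaussian $\mu$ satisfying Assumption 4.1, and a smooth, globally asymptotically stable $f\in\mathcal S(\mu,B)$, such that*
$$M_\theta(L_c)\ge(n-2)\,\alpha(\theta)+(\kappa-n)\,\beta(\theta)\qquad\text{for all }\theta<1.$$

In particular, (9) is attained when $\kappa=n$, and at $\theta=0$ it is within $1$ of the best possible bound for all $n$ and $\kappa$. Letting $\kappa\to\infty$ shows that $\beta(\theta)$ cannot be lowered in any dimension. When $\kappa>n$, the Gaussian measures of our nonlinear examples are not centered at the equilibrium.

*Proof.* For (i), by monotone and dominated convergence it suffices to treat $L=\min(L_c,R)$ for fixed $R>0$. Let
$$\Lambda(\theta)=\log\int e^{\theta L}d\mu,\qquad\nu=e^{\theta L-\Lambda(\theta)}\mu .$$
Apply (4) to $L_c$ with continuous weights converging boundedly to $e^{\theta t}\mathbf 1_{\{t<R\}}$. This gives
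$$\int\nabla L\cdot\nabla(L-V)\,d\nu\le0.\tag{10}$$
Integration by parts with the cutoffs $\chi_j$ gives
$$\int\nabla V\cdot\nabla(V-\theta L)\,d\nu=\int\Delta V\,d\nu\le\kappa\lambda.\tag{11}$$

Our choice of $s$ satisfies $s^2\theta=s^2-1$. Comparing coefficients then verifies the pointwise identity
$$|(1-s)\nabla V+s\theta\nabla L|^2=(1-s)^2\,\nabla V\cdot\nabla(V-\theta L)+s^2\theta^2\,\nabla L\cdot\nabla(L-V).$$
Apply Lemma 2.2 with this $s$ and with $\phi=\theta L-\Lambda(\theta)$. By (10) and (11),
$$\theta\Lambda'-\Lambda\le n(s-1-\log s)+\tfrac\kappa2(1-s)^2=\tfrac n2(s^2-1-2\log s)+\tfrac{\kappa-n}2(1-s)^2 .$$

We now follow Herbst's argument [10], but integrate from $-\infty$. The function $M_\theta(L)$ is smooth in $\theta$, with derivative $(\theta\Lambda'-\Lambda)/\theta^2$. Since $ds/d\theta=s^3/2$,
$$\alpha'(\theta)=\frac{s^2-1-2\log s}{2\theta^2},\qquad\beta'(\theta)=\frac{s^4}{2(1+s)^2}=\frac{(1-s)^2}{2\theta^2}.\tag{12}$$
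Hence $M_\theta(L)-n\alpha(\theta)-(\kappa-n)\beta(\theta)$ is nonincreasing on $(-\infty,1)$.

As $\theta\to-\infty$, both $\alpha$ and $\beta$ tend to $0$. Also $M_\theta(L)$ tends to the essential infimum of $L$, which is $0$ because $L$ is continuous and $L(0)=0$. This proves (9).

For (ii), we use coordinates in which $\Sigma=I$ and $D=BB^\top=\operatorname{diag}(d_1,\dots,d_n)$, with $d_n$ the smallest entry. The first system is $f=-\frac12Dx$. It has invariant measure $N(0,I)$ and energy $\frac12|x|^2$, so $\int e^{\theta L_c}d\mu=(1-\theta)^{-n/2}$. If $\kappa=n$ it also serves as the second system.

Otherwise, put
$$c=\sqrt{\kappa-n},\qquad\mu=N(ce_n,I).$$
We look for a radial well $U(x)=\Psi(|x|)$ satisfying the flux identity. That identity is homogeneous in $D$, so in checking it we may assume $d_n=1$. Then $\sum_{i<n}(d_i-1)=c^2$.

On the sphere $x=r\omega$, the density $\rho$ is proportional to $e^{z\omega_n}$, where $z=cr$. Let $\langle\cdot\rangle$ denote the average over $S^{n-1}$ with this weight, and put $h(z)=\langle\omega_1^2\rangle$. The function $h$ is smooth, even and positive.

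Apply the infinitesimal rotation $\omega_n\partial_1-\omega_1\partial_n$ to $\omega_1e^{z\omega_n}$ and integrate over the sphere. This gives the first of the relations
$$\langle\omega_n\rangle=zh(z),\qquad\langle\omega\cdot D\omega\rangle=1+c^2h(z),$$
and the second follows by symmetry in $\omega_1,\dots,\omega_{n-1}$. In particular $zh(z)\le1$.

Since $\nabla U=\Psi'\omega$ and $\nabla V=r\omega-ce_n$, the flux identity holds provided
$$(\Psi'-r)\langle\omega\cdot D\omega\rangle+c\langle\omega_n\rangle=0.$$
We therefore define
$$U(x)=\int_0^{|x|}\frac{r\,dr}{1+c^2h(cr)} .\tag{13}$$
This is a well. By Theorem 3.1(ii) and Lemma 2.1, it is the energy of a smooth, globally asymptotically stable $f\in\mathcal S(\mu,B)$.

The associated diffusion does not explode. Indeed, $h'$ is the covariance of $\omega_1^2$ and $\omega_n$, so $|zh'|\le2|z|h\le2$. Thus $\nabla^2U$ is bounded. The generator applied to $U$ equals $\frac12\operatorname{tr}(D\nabla^2U)-\frac12|B^\top\nabla U|^2$, which is bounded above, and $U$ is proper.

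It remains to estimate $M_\theta(U)$. The function
$$G(t)=\int_0^t\frac{r^2\,dr}{1+r}=\frac{t^2}2-t+\log(1+t)$$
is convex and increasing on $[0,\infty)$. Since $zh(z)\le1$, the integrand in (13) is at least $r^2/(r+c)$. Using the tangent to $G$ at $s$, and $|x|\ge x_n$, we get
$$U(x)\ge c^2G(|x|/c)\ge c^2G(s)+c\,G'(s)\,(x_n-cs).$$
Under $\mu$, the coordinate $x_n$ has law $N(c,1)$. As $\theta G'(s)=s-1$, we conclude that
$$M_\theta(U)\ge c^2\Bigl[G(s)+(1-s)G'(s)+\tfrac\theta2G'(s)^2\Bigr]=c^2\Bigl[G(s)-\tfrac12(s-1)G'(s)\Bigr]=c^2\beta(\theta).$$

For (iii), take the second system of (ii) in dimension two, with $\Sigma=I$ and $D=\operatorname{diag}(\kappa-n+1,\,1)$. Its energy has $M_\theta\ge(\kappa-n)\beta(\theta)$. Adjoin $n-2$ uncoupled copies of the scalar system $\dot x=-x/2+u$.

The resulting system satisfies Assumption 4.1 with $\lambda=1$ and the given $\kappa$. Its invariant measure is the product of those of the factors, and its energy is the sum of their energies. The values of $M_\theta$ therefore add, and each scalar factor contributes $\alpha(\theta)$. ∎

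By (12) we have $\beta'\le\alpha'$, and so $\beta\le\alpha$. Under Assumption 4.1, the theorem thus has the simpler consequence
$$\mu\{L_c>t\}\le(1-\theta)^{-\kappa/2}e^{-\theta t},\qquad0<\theta<1 .$$
The states that cannot be reached with energy $t$ have exponentially small invariant measure, uniformly over $\mathcal S(\mu,B)$.

### 4.2 Comments on Related Estimates

The classical link between $L_c$ and $\mu$ is the Freidlin–Wentzell theory [6]. It concerns a fixed drift and vanishing noise. Theorem 4.1 holds at a fixed noise level, uniformly in the drift.

Huang, Ji, Liu and Yi [8] bound the invariant measure outside the sublevel sets of a $C^2$ Lyapunov function. Their estimates use pointwise bounds on its gradient and on the generator applied to it. For $L_c$, which need not be $C^2$, such bounds would depend on the drift.

The closest earlier result in spirit is that of Iyer, Novikov, Ryzhik and Zlatoš [9]. They bound the expected exit time of a diffusion from a bounded domain uniformly over incompressible drifts, using symmetrization. Optimization over linear drifts with a fixed Gaussian invariant measure is studied in [7, 11], with the convergence rate as the objective. Within that linear class, $L_c$ does not vary.

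We know of no earlier bound on the nonlinear controllability energy in terms of $\mu$ and $B$ alone.

## 5 Estimation from the Invariant Measure

In this section an *estimator* is any measurable function of independent samples from $\mu$. It may use arbitrarily many samples, and it may use $\mu$ and $B$ themselves. This includes the estimator of [3], in the sampling model of its consistency theorem, for every kernel and regularization parameter. Estimators that use the time ordering of a trajectory are not included. We also impose no structure on $f$; restrictions on which coordinates interact can make the drift identifiable from $\mu$, as Schwank and Drton show [16].

**Assumption 5.1.** The function $V-V(0)$ is a well.

This holds for every nondegenerate centered Gaussian measure. The gradient drift $f_0=-\frac12BB^\top\nabla V$ then belongs to $\mathcal S(\mu,B)$, and its energy is $V-V(0)$ by Lemma 2.1.

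For an estimator $\hat u$ of the feedback $B^\top\nabla L_c$, define the risk
$$\mathcal R(\hat u)=\sup_{f\in\mathcal S(\mu,B)}\mathbb E\,\|\hat u-B^\top\nabla L_c\|^2_{L^2(\mu)} .$$

**Theorem 5.1.** *Let Assumption 5.1 hold.*

(i) *There are smooth, globally asymptotically stable drifts $f_k\in\mathcal S(\mu,B)$ whose energies $L_k$ tend to $0$ locally uniformly. Each $f_k$ equals $f_0$ near the origin and outside a compact set. The total variation distance between $\mu$ and the probability measure with density proportional to $e^{-L_k}$ tends to its maximal value $1$.*

(ii) *Every estimator $\hat L$ of the energy satisfies*
$$\sup_{f\in\mathcal S(\mu,B)}\mathbb E\|\hat L-L_c\|_{L^1(\mu)}\ \ge\ \tfrac12\sup_{f\in\mathcal S(\mu,B)}\|L_c\|_{L^1(\mu)} .$$
*For a centered Gaussian measure, the right side is at least $n/4$.*

(iii) *Every estimator $\hat u$ of the feedback satisfies*
$$\mathcal R(\hat u)\ge\tfrac14J+\mathbb E\,\|\hat u-\tfrac12B^\top\nabla V\|^2_{L^2(\mu)} .$$
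*Moreover $\mathcal R(\frac12B^\top\nabla V)=\frac14J$, whereas $\mathcal R(B^\top\nabla V)=\mathcal R(0)=J$.*

*Proof.* For (i), let $0<\varepsilon\le1$ and $U=\varepsilon(V-V(0))$. Then $E_U=\varepsilon N_U$, so $U$ satisfies the flux inequality. Apply Theorem 3.1(iii) and let $\varepsilon\to0$ along a diagonal sequence. This produces $f_k$ and $L_k\to0$.

In that construction, $\Theta_k'=1/\varepsilon$ outside $(t_0,t_1)$. So $L_k-V$ is constant on $\{U<t_0\}$ and on $\{U>t_1\}$, and $\sigma=0$ on both sets. They are unions of level sets of $L_k$, so (6) gives $v=0$ there. By (7), $f_k=f_0$ there.

It also follows that $Z_k=\int e^{-L_k}dx$ is finite, and $Z_k\to\infty$ by Fatou's lemma. Hence
$$\int\min(\rho,\,e^{-L_k}/Z_k)\,dx\le\int\min(\rho,\,1/Z_k)\,dx\to0,$$
which is the claim about total variation.

For (ii), the law of $\hat L$ is the same for all $f\in\mathcal S(\mu,B)$. Let $r$ be its worst-case error. Fatou's lemma along the sequence in (i) gives $\mathbb E\|\hat L\|_{L^1(\mu)}\le r$. By the triangle inequality, $\|L_c\|_{L^1(\mu)}\le2r$ for every $f$. In the Gaussian case, the energy of $f_0$ has mean $n/2$.

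For (iii), all norms are in $L^2(\mu)$. Taking $w=1$ in (3) gives
$$\|\nabla L_c-\tfrac12\nabla V\|^2\le\tfrac14J$$
for every $f\in\mathcal S(\mu,B)$. Thus $\mathcal R(\frac12\nabla V)\le\frac14J$, and by the triangle inequality $\mathcal R(\nabla V)$ and $\mathcal R(0)$ are at most $J$.

The gradients $\nabla L_k$ from (i) are bounded in $L^2(\mu)$ and so tend weakly to $0$. Lower semicontinuity and Fatou's lemma give $\mathcal R(\hat u)\ge\mathbb E\|\hat u\|^2$. The drift $f_0$ gives $\mathcal R(\hat u)\ge\mathbb E\|\hat u-\nabla V\|^2$. These two bounds show that $\mathcal R(\nabla V)$ and $\mathcal R(0)$ are at least $J$. Averaging them and applying the parallelogram law gives the general lower bound. ∎

When $\mu$ is Gaussian, the drifts in (i) are linear outside a compact set, so their diffusions do not explode. They share their linearization and their invariant measure with the linear system $f_0$. They therefore have the same infinite-data Gramian $\int K_x\otimes K_x\,d\mu$ for every kernel for which it is defined.

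### 5.1 An Underactuated Example

The upper bound of Section 4 does not extend to singular input matrices. For $m\ge1$, put $\eta(x)=e^{-(m-1)x_2^2/2}$ and consider
$$\dot x_1=-\tfrac12x_1-m\,x_2\,\eta(x)+u,\qquad\dot x_2=x_1\,\eta(x).$$
The drift has linear growth, and its linearization is controllable and Hurwitz.

Let $U=\frac12(x_1^2+mx_2^2)$, and let $\rho$ be the standard Gaussian density. The field $\rho\,\eta\,(-mx_2,x_1)$ is a constant multiple of $e^{-U}(-\partial_2U,\partial_1U)$, so it is divergence free. Since $-\frac12x_1\rho=\frac12\partial_1\rho$, equation (2) holds with $B=e_1$ for every $m$.

We also have $H_U=0$, so (1) gives $U\le L_c$. Under the feedback $u=x_1$ we have $\dot U=\frac12x_1^2$, and no nonzero trajectory remains in $\{x_1=0\}$. By LaSalle's principle, these trajectories tend to $0$ in backward time, and hence $L_c=U$. The same argument with $u=0$ gives global asymptotic stability.

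The invariant measure and the input matrix are thus fixed, while $\int L_c\,d\mu=(1+m)/2$ is unbounded.

## 6 Conclusion

For systems with a constant invertible input matrix, the flux identity is the only relation between the invariant measure and an energy that is a well. Under Assumption 4.1, the flux inequality bounds the energy from above with optimal coefficients. Under Assumption 5.1, the invariant measure allows no positive lower bound, and the exact minimax risk for the feedback is a quarter of the Fisher information. Removing this error requires information beyond the invariant measure.

We leave open the exact supremum of the mean energy when $\kappa>n$, which Theorem 4.1 locates within $1$. We also leave open the best bound when the equilibrium is required to be the mode of $\mu$.
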